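# Reconciled Probes: Unbiased Local Learning from One Scalar, with Variance Independent of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Local learning avoids the backward pass of back-propagation (BP), but its updates are in general biased. Perturbation methods are unbiased and need only one scalar of feedback, but with $L$ layers of width $w$ their variance grows like $wL$. We determine when the factor $L$ can be removed. We send two random probes forward and add noise at each layer so that their cross-covariance remains the identity. One scalar then gives an unbiased estimate of the BP gradient in every layer of any network. For nonexpansive layers, invertible or not, the variance is at most $w+1$ times the squared norm of the output gradient, at every depth. A single layer already requires $w-1$. In general, $L$ is replaced by an effective depth $D$ that counts only expansion. This is optimal: over all rules that feed back $b$ bits, the minimax squared error is $\Theta(\min\{1,wD/b\})$ until $b$ reaches order $wL$. A variant has depth-independent variance on randomly initialized residual networks with $1/\sqrt L$ branches. Combined with local losses, the method turns their mismatch from a bias into a variance.

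## 1. Introduction

Back-propagation delivers an exact gradient to every layer. For this it must keep or recompute all activations, and it must carry a full error vector backward through the transposed weights of each layer. These requirements account for much of its memory use and for the usual doubts about its biological plausibility.

Local learning removes them by giving every module its own loss (Belilovsky et al., 2020; Wang et al., 2021). Yang et al. (2024) traced its weakness to the disagreement between local and global gradients. Their convergence bound has an error floor proportional to the squared disagreement. Their successive gradient reconciliation (SGR) passes each local gradient forward and penalizes its distance from the gradient of the next local loss. If all these penalties vanish, the updates equal those of BP. As they note, the penalties do not vanish in practice, so a gap remains.

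Perturbation methods have no bias. Activity perturbation adds independent noise to every layer, measures the change in the loss, and multiplies each layer's noise by that one number (Werfel et al., 2005; Ren et al., 2023). However, the noise of all layers is mixed in the measurement, and the variance grows with the total number $wL$ of units. To our knowledge this is the best known bound for an unbiased forward-only estimator on networks with singular Jacobians.

In this paper we ask how much must be fed back for a forward sweep to reproduce BP. The key observation is that a layer does not need noise of its own. It can reuse the perturbation arriving from upstream, provided that this perturbation is still white. A nonexpansive Jacobian $J$ maps the covariance $I$ to $JJ^\top$, so it suffices to add the missing covariance $I-JJ^\top$. The contribution of this added noise to the measurement equals the squared gradient norm that BP loses in that layer. These losses telescope, and the depth disappears.

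Our contributions are as follows.

- We give an unbiased forward-only gradient estimator for arbitrary networks. Its variance is governed by an effective depth $D\le L$, which equals $1$ for nonexpansive networks.
- We prove a matching lower bound against all rules with a limited number of feedback bits, even when the sender knows the exact BP gradients.
- We give BP-free and local-BP versions. The latter covers residual networks at random initialization with arbitrary nonexpansive layers between the blocks.
- We show that the same scalar removes the bias of any local losses, with a variance controlled by the SGR penalties.

The study is theoretical and reports no experiments.

## 2. Related Work

**Gradient estimation.** Estimating gradients from noise and a scalar reward is classical (Williams, 1992; Werfel et al., 2005). Forward gradients use an exact directional derivative as the scalar (Baydin et al., 2022). Ren et al. (2023) analyze activity perturbation and reduce its variance with local losses, which introduces bias. Fournier et al. (2023) use local gradients as biased search directions. Dalm et al. (2023) correlate the loss with propagated activity differences, which are generally not white. Surrogate gradients have served as control variates for forward gradients (Arisaka & Li, 2024), and we use local gradients in that role. For recurrent networks, UORO maintains an unbiased rank-one factorization of the sensitivity matrix (Tallec & Ollivier, 2018; Cooijmans & Martens, 2019). Our probes are an unbiased rank-one factorization of the identity.

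The closest work is Moonwalk (Krylov et al., 2026). It computes the input gradient and transports it forward with right inverses of the Jacobians. It is exact when the Jacobians are surjective, and otherwise stores gradient fragments from a backward pass. We need neither inverses nor a backward pass through the network.

**Credit assignment.** Feedback alignment replaces the transposed weights by random ones (Lillicrap et al., 2016), and synthetic gradients predict the backward signal (Jaderberg et al., 2017). Both feed back vectors, and neither is unbiased in general. Baldi & Sadowski (2016) proposed comparing learning rules by the information their backward channel carries. Theorem 3.4 determines how much of it is needed.

**Local learning.** The distance between local and global gradients remains central in recent work. Yin et al. (2026) split it into readout, residual and path terms. Wu et al. (2026) obtain a convergence bound with an error floor for concurrent Forward-Forward updates. We leave the local losses unrestricted and correct their gradients in expectation.

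**Tools.** Completing a contraction by its defect $(I-JJ^\top)^{1/2}$ is the idea behind unitary dilation (Sz.-Nagy, 1953). Reading a response from equilibrium correlations is the fluctuation–dissipation principle (Kubo, 1966). Our analysis of random residual networks follows the smoothness method of Huang et al. (2022).

## 3. Method

Sec. 3.1 states the main results, and Sec. 3.2 constructs the estimator. Sec. 3.3 treats the local-BP and BP-free settings. Sec. 3.4 explains why depth drops out and gives consequences for training. Proofs are in the appendix.

### 3.1 Theoretical Result

Fix an example and a network $x_k=f_k(x_{k-1},\theta_k)$, $k=1,\dots,L$, in which each $x_k$ has dimension at most $w$. The loss $\mathcal L$ depends on $x_L$. Write

$$J_k=\frac{\partial x_k}{\partial x_{k-1}},\qquad P_k=\frac{\partial x_k}{\partial\theta_k},\qquad J_{k\to j}=J_j\cdots J_{k+1},\qquad J_{k\to k}=I .$$

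BP computes $\delta_L=\nabla\mathcal L(x_L)$ and $\delta_{k-1}=J_k^\top\delta_k$, and updates $\theta_k$ with $P_k^\top\delta_k$. At a nondifferentiable point, $J_k$ is the matrix that BP would use. Unmarked norms are Euclidean or spectral.

**Assumption 3.1 (Layer-wise Lipschitz bound).** Each layer $k\ge2$ knows a number $\ell_k\in[1,\infty]$ with $\|J_k\|\le\ell_k$.

The value $\infty$ is allowed, so no network is excluded. The *effective depth* is

$$D=1+\sum_{k=2}^L\left(1-\ell_k^{-2}\right)\in[1,L].$$

A network is *nonexpansive* if we can take all $\ell_k=1$, as in Lipschitz-constrained architectures (Anil et al., 2019). Then $D=1$.

Module $k$ may also hold a guess $\gamma_k$ of $\delta_k$, such as the gradient of its local loss. Define

$$\rho_k=J_{k+1}^\top\gamma_{k+1}-\gamma_k\quad(k<L),\qquad \rho_L=\delta_L-\gamma_L .$$

When the guesses are local gradients, $\rho_L=0$ and $\|\rho_k\|^2$ is the SGR penalty of module $k+1$.

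**Theorem 3.2.** *Under Assumption 3.1 there is a randomized rule that makes two forward sweeps, keeps no activations of earlier layers, and feeds back a single scalar. Its estimates $\hat\delta_k$ satisfy the following for every $k$.*

*(a) For any guesses, $\mathbb E\hat\delta_k=\delta_k$.*

*(b) If all guesses are zero, then*

$$\mathbb E\|\hat\delta_k-\delta_k\|^2\le(w+1)\Big(\|\delta_L\|^2+\sum_{j=2}^L(1-\ell_j^{-2})\|\delta_{j-1}\|^2\Big)\le(w+1)\,D\max_j\|\delta_j\|^2 .$$

*For a nonexpansive network the bound is $(w+1)\|\delta_L\|^2$, whatever the depth.*

*(c) For any guesses, with $\kappa=\max_{i\le j}\|J_{i\to j}\|$,*

$$\mathbb E\|\hat\delta_k-\delta_k\|^2\le(w+1)\,\kappa^2D\Big(\sum_{j\ge k}\|\rho_j\|\Big)^2 .$$

*For a nonexpansive network, $\kappa=D=1$.*

In comparison, activity perturbation has error $w\sum_j\|\delta_j\|^2+\|\delta_k\|^2$. Any unbiased estimate of a single unit vector in $\mathbb R^w$ from one inner product has worst-case error at least $w-1$ (Appendix B). So all layers of a nonexpansive network are served at essentially the price of one. Setting every $\rho_j=0$ in (c) recovers the equivalence with BP proved by Yang et al. (2024).

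If gradient norms vary across layers, the probes can be rescaled. The scales affect the variance but never the mean.

**Corollary 3.3.** *Suppose $\delta_1\ne0$, the guesses are zero, and the probes are scaled using the norms $\|\delta_k\|$ and $\|J_k\|$. Then in any network and at every layer,*

$$\frac{\mathbb E\|\hat\delta_k-\delta_k\|^2}{\|\delta_k\|^2}\le(w+1)\left(1+2\ln\frac{\|\delta_L\|\prod_{j=2}^L\|J_j\|}{\|\delta_1\|}\right).$$

The product of spectral norms thus enters only through its logarithm.

We next show that $wD$ is the right quantity for every method. A *$b$-bit rule* has a shared random string and a message in $\{0,1\}^b$. The message may be any function of the whole network, the example and the string. The estimate $\hat\delta_k$ may be any function of layers $1,\dots,k$, the example, the loss function, the message and the string. Computation and forward communication are unlimited. A protocol with many rounds is included if its backward messages total $b$ bits.

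Let $\mathcal R(b)$ be the infimum over $b$-bit rules of the worst-case value of

$$\frac1L\sum_{k=1}^L\mathbb E\|\hat\delta_k-\delta_k\|^2 .$$

The worst case is over networks and examples with depth $L$, widths at most $w$, all $\|J_k\|\le\ell$ and all $\|\delta_k\|\le1$. Here $D=1+(L-1)(1-\ell^{-2})$.

**Theorem 3.4.** *For $w,L\ge2$, $\ell\ge1$ and $1\le b\le(w-1)(L-1)/2$,*

$$\frac1{4000}\min\Big\{1,\frac{wD}b\Big\}\ \le\ \mathcal R(b)\ \le\ 12\min\Big\{1,\frac{wD}b\Big\}.$$

*The upper bound is attained by forward sweeps alone, with one bit per probe.*

In this range, a sender who knows all BP gradients can improve on our rule by only a constant factor.

### 3.2 Reconciled Probes

Let $\zeta_1,\dots,\zeta_L$ be independent standard Gaussian vectors. Starting from $u_0=v_0=0$, we propagate

$$v_k=J_kv_{k-1}+B_k\zeta_k,\qquad u_k=A_ku_{k-1}+C_k\zeta_k .\tag{1}$$

The matrices may depend on the example but not on the noise. The vector $v_k$ is the first-order change in $x_k$ when $B_j\zeta_j$ is added to each layer $j\le k$. The vector $u_k$ is the direction used in the update. We call the probes *reconciled* if $A_1=0$ and

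$$A_kJ_k^\top+C_kB_k^\top=I\qquad\text{for all }k.\tag{2}$$

Multiplying (2) by $\delta_k$ gives $\delta_k=A_k\delta_{k-1}+C_k(B_k^\top\delta_k)$. So the BP gradient obeys the same forward recursion as $u_k$, driven by the unknown vectors $B_k^\top\delta_k$. The feedback scalar measures all of these at once.

The estimator is

$$\hat\delta_k=\gamma_k+S_k\,u_k,\qquad S_k=\sum_{j\ge k}\langle v_j,\rho_j\rangle .\tag{3}$$

To compute it, keep the running sum $r_k=\sum_{j\le k}\langle B_j\zeta_j,\gamma_j\rangle$. Substituting (1) into $S_k$ and telescoping gives

$$S_k=S+r_k-\langle v_k,\gamma_k\rangle,\qquad S=\langle v_L,\delta_L\rangle-r_L .$$

Only $S$ depends on later layers. The first sweep computes $S$. The second replays the same noise and applies the updates (Algorithm 1).

**Proposition 3.5.** *For reconciled probes, let $U_k=\mathbb E u_ku_k^\top$, $\sigma_k^2=\mathbb ES_k^2$ and $\epsilon_k=\delta_k-\gamma_k$. Then*

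$$\mathbb E\hat\delta_k=\delta_k,\qquad \operatorname{Cov}(\hat\delta_k)=\sigma_k^2U_k+\epsilon_k\epsilon_k^\top,\qquad \mathbb E\|\hat\delta_k-\delta_k\|^2\le(w+1)\|U_k\|\sigma_k^2 .$$

We use three solutions of (2). They can be mixed freely, and layer 1 always uses the reset rule.

| Rule | Applies when | $A_k$ | $B_k$ | $C_k$ |
|---|---|---|---|---|
| Reset | always | $0$ | $I$ | $I$ |
| Lipschitz | $\Vert J_k\Vert\le\ell_k$ | $\ell_k^{-2}J_k$ | $(I-\ell_k^{-2}J_kJ_k^\top)^{1/2}$ | $B_k$ |
| Residual | $J_k=I+R_k$ | $I-R_k^\top$ | $R_k$ | $R_k^\top$ |

Resetting everywhere is activity perturbation. Using the Lipschitz rule at every $k\ge2$ gives Theorem 3.2.

### 3.3 Local-BP Training and BP-free Training

**BP-free training.** In a nonexpansive network the two probes coincide and are white at every layer. We treat linear maps and activations as separate layers. At a ReLU, an active unit passes on the noise it receives, and a silent unit emits fresh noise. An orthogonal map adds no noise. Without guesses, the gradient estimate for a weight matrix is $S\,v_kx_{k-1}^\top$, the product of a global scalar, the postsynaptic noise and the presynaptic activity.

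A residual block whose branch is $c_k$-Lipschitz has $\ell_k=1+c_k$ and adds at most $2c_k$ to $D$. Hence $D=O(1)$ when $c_k=O(1/L)$, and $D=O(\sqrt L)$ when $c_k=O(1/\sqrt L)$. This holds for all weights that satisfy these bounds.

*Table 1. Comparison with earlier methods. The variance factor is a worst-case value relative to $\max_j\Vert\delta_j\Vert^2$.*

| Method | Unbiased | Allows non-surjective Jacobians | Numbers fed back | Variance factor |
|---|---|---|---|---|
| Global BP | yes | yes | about $wL$ | $0$ |
| Local losses, including SGR | no | yes | $0$ | $0$, with bias |
| Pure-forward Moonwalk | yes | no | input dimension | $0$ |
| Activity perturbation | yes | yes | $1$ | $wL+1$ |
| Reconciled probes | yes | yes | $1$ | at most $(w+1)D$ |

**Local-BP training.** If a block may differentiate its own branch, it can use the residual rule

$$v_k=v_{k-1}+R_k(v_{k-1}+\zeta_k),\qquad u_k=u_{k-1}+R_k^\top(\zeta_k-u_{k-1}).$$

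This needs one forward-mode and one reverse-mode product inside the block, with no inverse or matrix square root. For a stack of such blocks with zero guesses, the variance of the scalar is exactly $\|\delta_1\|^2+\sum_{k\ge2}\|\delta_k-\delta_{k-1}\|^2$. The next theorem also controls $U_k$ and allows lossy layers between the blocks.

**Theorem 3.6.** *Suppose each layer $k\ge2$ is either nonexpansive or a block*

$$x_k=x_{k-1}+s_k\,g_k(x_{k-1}),$$

*where the Jacobian of $g_k$ has norm at most $c_k$ and the $s_k$ are independent uniform signs. Put $p=\max\{2,\ln w\}$. There is a choice of the three rules, depending only on $w$ and the $c_k$, such that with zero guesses and for every loss,*

$$\mathbb E_\zeta\|\hat\delta_k-\delta_k\|^2\le K_k\max_j\|\delta_j\|^2,\qquad \mathbb E_sK_k\le71\,(w+1)\Big(1+4p\sum_jc_j^2\Big).$$

The sign hypothesis holds whenever the last linear maps of the branches are initialized independently from symmetric distributions. For the scaling $c_k=O(1/\sqrt L)$ of Hayou et al. (2021), the factor is $O(w\log w)$ at every depth.

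### 3.4 Justification

A short calculation shows why nonexpansive networks need so little feedback. For $a\le k$ we have $\delta_a=J_{a\to k}^\top\delta_k$, and therefore

$$\|\delta_k-J_{a\to k}\delta_a\|^2=\|\delta_k\|^2-2\|\delta_a\|^2+\|J_{a\to k}\delta_a\|^2\le\|\delta_k\|^2-\|\delta_a\|^2 .$$

Pushing a gradient forward reproduces the later gradients, up to the norm lost in between. Since $\|\delta_k\|$ is monotone in $k$, some $\lceil\alpha^{-2}\rceil$ gradients determine all the others to within $\alpha\|\delta_L\|$. The probes exploit this redundancy without locating those layers.

Unbiasedness also changes how the mismatch affects convergence. We use the smoothness and PL assumptions of Yang et al. (2024) and the standard argument of Karimi et al. (2016).

**Proposition 3.7.** *Let the training loss $F$ be $\beta$-smooth and satisfy $\|\nabla F\|^2\ge\mu(F-F^*)$. Let $\hat g$ average the estimates $(P_k^\top\hat\delta_k)_k$ over the training set, and suppose its variance is at most $\nu^2$ along the run. Put $\Delta_t=\mathbb EF(\theta^{(t)})-F^*$. A step of size $\eta_t\le1/\beta$ gives*

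$$\Delta_{t+1}\le\Big(1-\frac{\eta_t\mu}2\Big)\Delta_t+\frac{\beta\eta_t^2\nu^2}2 .$$

*With $t_0=\max\{2,4\beta/\mu\}$ and $\eta_t=4/(\mu(t+t_0))$,*

$$\Delta_t\le\frac{\max\{t_0\Delta_0,\ 8\beta\nu^2/\mu^2\}}{t+t_0}.$$

In the bound of Yang et al., the squared mismatch is multiplied by the step size, so the floor does not shrink with it. Here the mismatch enters through $\nu^2$, by Theorem 3.2(c), and is multiplied by the squared step size. It can slow training, but it leaves no floor.

The construction also applies through time. Let all layers share a parameter $\theta$, and let $G_k=J_kG_{k-1}+P_k$, with $G_0=0$, be the total derivative of $x_k$ with respect to $\theta$.

**Proposition 3.8.** *In a nonexpansive recurrent network, use the Lipschitz rule and keep the trace $a_k=a_{k-1}+P_k^\top v_k$, with $a_0=0$. For a loss at time $k$ with output gradient $y$, the online estimate $\langle y,v_k\rangle a_k$ has mean $G_k^\top y$ and mean squared error*

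$$\|y\|^2\Big(\|G_k\|_F^2+\sum_{j=2}^k\big(\|G_{j-1}\|_F^2-\|J_jG_{j-1}\|_F^2\big)\Big)+\|G_k^\top y\|^2 .$$

The inner sum is the sensitivity that the network has forgotten. Apart from that sum, the error equals that of $\langle y,v_k\rangle G_k^\top v_k$, an estimate that requires back-propagating the probe through the whole history.

## 4. Conclusion

One scalar per example makes local learning agree with BP in expectation. With reconciled probes, the resulting variance is governed by how much the layers expand, and for nonexpansive networks it matches that of a single layer. No rule uses a limited feedback channel better by more than a constant factor. The SGR penalties remain useful in this picture because they bound the variance of the correction. It remains open whether the bound of Theorem 3.6 persists along the training trajectories of residual networks.

## Impact Statement

This is a mathematical study of gradient estimation. It may be relevant to hardware that lacks a backward pass. We see no specific ethical concerns.

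## References

- Anil, C., Lucas, J., Grosse, R. Sorting out Lipschitz function approximation. ICML, 2019.
- Arisaka, S., Li, Q. Accelerating legacy numerical solvers by non-intrusive gradient-based meta-solving. ICML, 2024.
- Baldi, P., Sadowski, P. A theory of local learning, the learning channel, and the optimality of backpropagation. *Neural Networks*, 2016.
- Ball, K., Carlen, E., Lieb, E. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115, 1994.
- Baydin, A. G., Pearlmutter, B., Syme, D., Wood, F., Torr, P. Gradients without backpropagation. arXiv:2202.08587, 2022.
- Belilovsky, E., Eickenberg, M., Oyallon, E. Decoupled greedy learning of CNNs. ICML, 2020.
- Cooijmans, T., Martens, J. On the variance of unbiased online recurrent optimization. arXiv:1902.02405, 2019.
- Dalm, S., van Gerven, M., Ahmad, N. Effective learning with node perturbation in multi-layer neural networks. arXiv:2310.00965, 2023.
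- Fournier, L., Rivaud, S., Belilovsky, E., Eickenberg, M., Oyallon, E. Can forward gradient match backpropagation? ICML, 2023.
- Hayou, S., et al. Stable ResNet. AISTATS, 2021.
- Huang, D., Niles-Weed, J., Tropp, J., Ward, R. Matrix concentration for products. *Found. Comput. Math.*, 2022.
- Jaderberg, M., et al. Decoupled neural interfaces using synthetic gradients. ICML, 2017.
- Karimi, H., Nutini, J., Schmidt, M. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.
- Krylov, D., Karamzade, A., Fox, R. Moonwalk: Inverse-forward differentiation. AISTATS, 2026. arXiv:2402.14212.
- Kubo, R. The fluctuation-dissipation theorem. *Rep. Prog. Phys.* 29, 1966.
- Lillicrap, T., Cownden, D., Tweed, D., Akerman, C. Random synaptic feedback weights support error backpropagation for deep learning. *Nature Communications*, 2016.
- Ren, M., Kornblith, S., Liao, R., Hinton, G. Scaling forward gradient with local losses. ICLR, 2023.
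- Sz.-Nagy, B. Sur les contractions de l'espace de Hilbert. *Acta Sci. Math. (Szeged)* 15, 1953.
- Tallec, C., Ollivier, Y. Unbiased online recurrent optimization. ICLR, 2018.
- Topsøe, F. Bounds for entropy and divergence for distributions over a two-element set. *J. Inequal. Pure Appl. Math.* 2, 2001.
- Wang, Y., Ni, Z., Song, S., Yang, L., Huang, G. Revisiting locally supervised learning: an alternative to end-to-end training. ICLR, 2021.
- Werfel, J., Xie, X., Seung, H. S. Learning curves for stochastic gradient descent in linear feedforward networks. *Neural Computation*, 2005.
- Williams, R. J. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.
- Wu, Z., Liu, H., Chen, T. The price of locality: Why Forward-Forward underperforms backpropagation? arXiv:2609.33240, 2026.
- Yang, Y., Li, X., Alfarra, M., Hammoud, H., Bibi, A., Torr, P., Ghanem, B. Towards interpretable deep local learning with successive gradient reconciliation. ICML, 2024. arXiv:2406.05222.
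- Yin, B., Wang, S., Pan, Y., Li, G. SOLO: Pretraining billion-parameter language models with shared-output local learning. arXiv:2609.35440, 2026.

## A. Proofs of Proposition 3.5, Theorem 3.2 and Corollary 3.3

**Proof of Proposition 3.5.** The noise $\zeta_k$ is independent of $(u_{k-1},v_{k-1})$, so

$$\mathbb Eu_kv_k^\top=A_k\,(\mathbb Eu_{k-1}v_{k-1}^\top)\,J_k^\top+C_kB_k^\top .$$

By $A_1=0$, condition (2) and induction, $\mathbb Eu_kv_k^\top=I$ for all $k\ge1$. For $j\ge k$, the difference $v_j-J_{k\to j}v_k$ is linear in $\zeta_{k+1},\dots,\zeta_j$. Hence $\mathbb Eu_kv_j^\top=J_{k\to j}^\top$.

The definitions give $\epsilon_L=\rho_L$ and $\epsilon_k=J_{k+1}^\top\epsilon_{k+1}+\rho_k$. Therefore

$$\mathbb E[S_ku_k]=\sum_{j\ge k}J_{k\to j}^\top\rho_j=\epsilon_k ,$$

which proves unbiasedness.

The pair $(S_k,u_k)$ is centered and jointly Gaussian. The Gaussian fourth-moment formula gives

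$$\mathbb E[S_k^2u_ku_k^\top]=\sigma_k^2U_k+2\epsilon_k\epsilon_k^\top ,$$

and subtracting $\epsilon_k\epsilon_k^\top$ gives the covariance. For a unit vector $y$, Cauchy–Schwarz gives $\langle y,\epsilon_k\rangle^2\le\sigma_k^2\,y^\top U_ky$. Thus $\|\epsilon_k\|^2\le\sigma_k^2\|U_k\|$, and taking the trace of the covariance finishes the proof. ∎

**Proof of Theorem 3.2.** Use the reset rule at layer 1 and the Lipschitz rule elsewhere, and put $\lambda_k=\ell_k^{-2}\in[0,1]$. Part (a) is Proposition 3.5.

We have $U_1=I$. If $U_{k-1}\preceq I$, then

$$U_k=\lambda_k^2J_kU_{k-1}J_k^\top+I-\lambda_kJ_kJ_k^\top\preceq I .$$

The error is therefore at most $(w+1)\sigma_k^2$, and it remains to bound $\sigma_k$.

Fix a layer $j$ and a vector $y$, and put $y_i=J_{i\to j}^\top y$. Then $\langle v_j,y\rangle=\sum_{i\le j}\langle\zeta_i,B_i^\top y_i\rangle$. The first term has variance $\|y_1\|^2$. For $i\ge2$, the $i$-th term has variance

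$$\|B_i^\top y_i\|^2=\|y_i\|^2-\lambda_i\|J_i^\top y_i\|^2=\|y_i\|^2-\lambda_i\|y_{i-1}\|^2 .$$

The terms are independent, so

$$\mathbb E\langle v_j,y\rangle^2=\|y\|^2+\sum_{i=2}^j(1-\lambda_i)\|y_{i-1}\|^2 .\tag{4}$$

With zero guesses, $S_k=\langle v_L,\delta_L\rangle$. Taking $j=L$ and $y=\delta_L$ in (4) proves (b).

In general, (4) is at most $\kappa^2D\|y\|^2$. Minkowski's inequality applied to (3) gives $\sigma_k\le\kappa\sqrt D\sum_{j\ge k}\|\rho_j\|$, which proves (c). ∎

**Proof of Corollary 3.3.** Use the coordinates $\tilde x_k=\|\delta_k\|\,x_k$, with the scale factors held constant. All gradients in these coordinates have norm $1$. The Jacobians are $\tilde J_k=J_k\|\delta_k\|/\|\delta_{k-1}\|$, and $\|\tilde J_k\|\ge1$ because $\tilde J_k^\top$ maps a unit vector to a unit vector. Apply Theorem 3.2(b) with $\ell_k=\|\tilde J_k\|$. Since $1-\ell^{-2}\le2\ln\ell$, we get $D\le1+2\ln\prod_{k\ge2}\|\tilde J_k\|$, and the scale factors in the product telescope. ∎

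## B. Proof of Theorem 3.4

**Upper bound.** The zero estimate has error at most $1$. For the other bound, take one probe of Theorem 3.2 with zero guesses. Its scalar is $S=\sigma Z$, with $Z$ standard Gaussian and $\sigma^2\le D$.

Draw a shared threshold $\tau$ with the Cauchy density $q(\tau)=\sqrt D/(\pi(D+\tau^2))$, and send the bit $\mathbf 1[S>\tau]$. Each layer forms

$$\hat S=\frac{\mathbf 1[S>\tau]-\mathbf 1[0>\tau]}{q(\tau)} .$$

Integrating over $\tau$ gives $\mathbb E_\tau\hat S=S$ and

$$\mathbb E_\tau\hat S^2=\int_0^{|S|}\frac{d\tau}{q(\tau)}\le\pi D\Big(|Z|+\frac{|Z|^3}3\Big)=:\varphi(Z).$$

Since $U_k\preceq I$, each coordinate of $u_k$ has the form $\alpha Z+\alpha'Z'$, where $Z'$ is an independent standard Gaussian and $\alpha^2+\alpha'^2\le1$. The moments $\mathbb E|Z|$, $\mathbb E|Z|^3$ and $\mathbb E|Z|^5$ equal $\sqrt{2/\pi}$ times $1$, $2$ and $8$. Hence

$$\mathbb E\varphi(Z)\le\mathbb E[Z^2\varphi(Z)]=\tfrac{14}3\sqrt{2\pi}\,D<12D .$$

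So $\hat Su_k$ is unbiased with second moment at most $12wD$. The average of $b$ independent copies has error at most $12wD/b$.

**Lower bound.** Set

$$M=\Big\lceil\frac{2b}{w-1}\Big\rceil,\qquad m=\Big\lfloor\frac{L-1}M\Big\rfloor,\qquad t=\min\Big\{1,\frac D{2M}\Big\}.$$

The range of $b$ gives $1\le M\le L-1$, and so $(L-1)/2\le mM\le L-1$.

*The networks.* Let $z_1,\dots,z_M$ be independent and uniform in $\{\pm1\}^{w-1}$. Define the unit vectors

$$q_j=\Big(e^{-t/2},\ \sqrt{\tfrac{1-e^{-t}}{w-1}}\;z_j\Big)\in\mathbb R^w .$$

Let $\mathbf e$ be the first basis vector, and define $g\ge1$ by $\ln g^2=(t-1/M)_+/m$. We have $g\le\ell$, because

$$t-\frac1M\le\frac{(L-1)(1-\ell^{-2})}{2M}\le m\ln\ell^2 .$$

All layers are linear. Layer $jm+1$ is $g\,\mathbf e\,q_j^\top$, for $j=1,\dots,M$. The other layers among $2,\dots,mM+1$ are $gI$, and all remaining layers are $I$. Take the input $0$ and the loss $\frac12\|x_L+e^{-1/2}\mathbf e\|^2$, so that $\delta_L=e^{-1/2}\mathbf e$.

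*The gradients.* For $k>mM$ we have $\delta_k=\delta_L$. Call the indices $(j-1)m<k\le jm$ block $j$. For such $k$,

$$\delta_k=e^{-1/2}\,g^{\,mM+1-k}\,e^{-t(M-j)/2}\,q_j .$$

Write $mM+1-k=m(M-j+r)$ with $r\in(0,1]$. Then

$$\ln\|\delta_k\|^2=-1-(M-j)\min\{t,1/M\}+r\,(t-1/M)_+\in[-2,0].$$

So the networks belong to the class. The norms $\|\delta_k\|$ do not depend on the $z_j$.

*The information.* Let $\mathcal I_j$ consist of $z_1,\dots,z_{j-1}$, the message and the random string. For $k$ in block $j$, layers $1,\dots,k$ involve only $z_1,\dots,z_{j-1}$. Thus $\hat\delta_k$ is a function of $\mathcal I_j$. Subadditivity and the chain rule for entropy, measured in bits, give

$$\sum_{j,i}H(z_{j,i}\mid\mathcal I_j)\ge\sum_jH(z_j\mid\mathcal I_j)\ge M(w-1)-b\ge\frac{M(w-1)}2 .$$

The entropy of a random sign is at most its standard deviation. This is the inequality $h(p)\le2\sqrt{p(1-p)}$ for the binary entropy (see Topsøe, 2001). By Jensen's inequality, the average over $(j,i)$ of $\mathbb E\operatorname{Var}(z_{j,i}\mid\mathcal I_j)$ is at least $1/4$.

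*The error.* The conditional mean minimizes squared error. So for $k$ in block $j$,

$$\mathbb E\|\hat\delta_k-\delta_k\|^2\ge e^{-2}\,\frac{1-e^{-t}}{w-1}\sum_i\mathbb E\operatorname{Var}(z_{j,i}\mid\mathcal I_j).$$

Using $mM/L\ge1/4$ and $1-e^{-t}\ge t/2$, the error averaged over layers and over $z$ is at least $t/(32e^2)$. Some fixed $z$ attains at least this value.

If $M=1$, then $t\ge1/2$. Otherwise $M\le4b/(w-1)\le8b/w$. In both cases $t\ge\frac1{16}\min\{1,wD/b\}$. Since $512e^2<4000$, the theorem follows. ∎

**A single layer.** Let $\delta$ be uniform on the unit sphere of $\mathbb R^w$. Suppose an estimator chooses $v$ independently of $\delta$, observes $\langle v,\delta\rangle$, and is unbiased for every $\delta$. The conditional mean of $\delta$ is its projection onto $v$, whose expected squared norm is at most $1/w$. By Cauchy–Schwarz,

$$1=\mathbb E\langle\hat\delta,\delta\rangle\le\big(\mathbb E\|\hat\delta\|^2/w\big)^{1/2}.$$

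Hence $\mathbb E\|\hat\delta-\delta\|^2=\mathbb E\|\hat\delta\|^2-1\ge w-1$.

## C. Proof of Theorem 3.6

We use the following inequality of Ball, Carlen and Lieb (1994). For matrices $Y,Z$ of equal size and the Schatten norm $\|\cdot\|_p$ with $p\ge2$,

$$\Big(\tfrac12\|Y+Z\|_p^p+\tfrac12\|Y-Z\|_p^p\Big)^{2/p}\le\|Y\|_p^2+(p-1)\|Z\|_p^2 .$$

For a random matrix put $N(Y)=(\mathbb E\|Y\|_p^p)^{1/p}$. Let $s$ be a uniform sign independent of $(Y,Z)$. Conditioning on $(Y,Z)$ and applying Minkowski's inequality in $L^{p/2}$ gives

$$N(Y+sZ)^2\le N(Y)^2+(p-1)N(Z)^2 .\tag{5}$$

*The rules.* Nonexpansive layers use the Lipschitz rule with $\ell_k=1$. Keep a running sum of the $c_k^2$ since the last reset. A block uses the residual rule if adding its $c_k^2$ leaves this sum at most $1/(4p)$. Otherwise it uses the reset rule, and the sum returns to zero.

Each reset after layer 1 closes a group of blocks with $\sum c_k^2>1/(4p)$, and these groups are disjoint. The resets therefore divide the network into at most $1+4p\sum_jc_j^2$ segments, each beginning with a reset.

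Let $V_k$ be the covariance of the part of $v_k$ generated by the noise of its own segment. Both $U_k$ and $V_k$ depend only on the signs up to layer $k$.

**Lemma C.1.** *For $X_k=U_k$ and for $X_k=V_k$, we have $\mathbb E_s\|X_k\|^2\le(1+e^2)^2$.*

*Proof.* Put $Y_k=X_k-I$, $y_k=N(Y_k)$ and $\phi_k=(y_k^2+e^2)^{1/2}$. Note that $N(I)\le w^{1/p}\le e$.

At a reset, $Y_k=0$ and $\phi_k=e$. At a nonexpansive layer, $Y_k=J_kY_{k-1}J_k^\top$, so $\phi_k\le\phi_{k-1}$.

At a block that uses the residual rule, let $R$ be the Jacobian of $g_k$ at $x_{k-1}$ if $X=V$, and minus its transpose if $X=U$. In both cases

$$X_k=(I+s_kR)X_{k-1}(I+s_kR)^\top+RR^\top ,$$

and therefore

$$Y_k=Y_{k-1}+s_k\big(RX_{k-1}+X_{k-1}R^\top\big)+R(X_{k-1}+I)R^\top .$$

The sign $s_k$ is independent of $(R,X_{k-1})$, and $\|R\|\le c_k$. By (5) and the triangle inequality,

$$y_k\le\Big(y_{k-1}^2+4(p-1)c_k^2(y_{k-1}+e)^2\Big)^{1/2}+c_k^2(y_{k-1}+2e).$$

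Now $y_{k-1}+e\le\sqrt2\,\phi_{k-1}$ and $y_{k-1}+2e\le\sqrt5\,\phi_{k-1}$. The map $y\mapsto(y^2+e^2)^{1/2}$ is increasing and 1-Lipschitz, so

$$\phi_k\le\phi_{k-1}\Big(\sqrt{1+8(p-1)c_k^2}+\sqrt5\,c_k^2\Big)\le\phi_{k-1}(1+4pc_k^2).$$

Within a segment, the $c_k^2$ of these blocks sum to at most $1/(4p)$. Hence $y_k\le\phi_k\le e^2$. Finally, $(\mathbb E\|X_k\|^2)^{1/2}\le1+y_k$. ∎

With zero guesses, $S=\langle v_L,\delta_L\rangle$ is a sum of independent contributions, one from each segment. A segment ending at layer $j$ contributes variance $\delta_j^\top V_j\delta_j$. By Proposition 3.5, the first inequality of the theorem holds with

$$K_k=(w+1)\,\|U_k\|\sum_{\text{segment ends }j}\|V_j\| .$$

Cauchy–Schwarz and Lemma C.1 give $\mathbb E_s\big[\|U_k\|\,\|V_j\|\big]\le(1+e^2)^2<71$. Summing over the segments completes the proof. ∎

## D. Proofs of Propositions 3.7 and 3.8

**Proof of Proposition 3.7.** By Proposition 3.5, $\hat g$ is unbiased. Smoothness gives

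$$\mathbb EF(\theta-\eta\hat g)\le F(\theta)-\eta\Big(1-\frac{\beta\eta}2\Big)\|\nabla F(\theta)\|^2+\frac{\beta\eta^2\nu^2}2 .$$

The first claim follows from $\eta\le1/\beta$ and the PL inequality.

For the second claim, let $K$ be the numerator in the stated bound and put $n=t+t_0$. The bound holds at $t=0$. If $\Delta_t\le K/n$, then

$$\Delta_{t+1}\le\Big(1-\frac2n\Big)\frac Kn+\frac K{n^2}=\frac{K(n-1)}{n^2}\le\frac K{n+1}.\qquad∎$$

**Proof of Proposition 3.8.** Each $v_k$ has covariance $I$. By induction,

$$\mathbb Ev_ka_{k-1}^\top=J_kG_{k-1},\qquad \mathbb Ev_ka_k^\top=J_kG_{k-1}+P_k=G_k .$$

This gives the mean. It also gives

$$\mathbb E\|a_k\|^2-\mathbb E\|a_{k-1}\|^2=\|P_k\|_F^2+2\langle P_k,J_kG_{k-1}\rangle_F=\|G_k\|_F^2-\|J_kG_{k-1}\|_F^2 .$$

Summing shows that $\mathbb E\|a_k\|^2$ equals the large bracket in the statement. The pair $(\langle y,v_k\rangle,a_k)$ is centered and jointly Gaussian. As in Appendix A, the mean squared error is $\|y\|^2\,\mathbb E\|a_k\|^2+\|G_k^\top y\|^2$. ∎

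## E. Analysis of Computation Cost

Only $x_k$, $u_k$, $v_k$ and two scalars pass from one layer to the next. The Lipschitz rule needs noise with covariance $I-\ell_k^{-2}J_kJ_k^\top$. Any factor $B_k$ with $B_kB_k^\top$ equal to this matrix will do.

- **Elementwise activations and non-overlapping pooling.** The covariance is diagonal, and sampling costs $O(w)$.
- **Dense linear layers.** The factor does not depend on the example. It costs $O(w^3)$ per weight update and $O(w^2)$ per probe, and it occupies $O(w^2)$ memory. The time overhead is a constant factor once a batch contains $w$ probes.
- **Residual blocks with arbitrary branches.** The residual rule needs no factorization. It costs a constant number of branch evaluations and branch derivatives.

For an unstructured layer, forming the factor can be expensive. The reset rule is always available and adds $1$ to $D$.

**Algorithm 1.** Training step with reconciled probes.

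```
for sweep in (1, 2):
    restart the noise generator from the same seed
    x = x_0;  u = 0;  v = 0;  r = 0
    for k in 1..L:
        zeta = randn();  n = B_k zeta
        v = J_k v + n;   u = A_k u + C_k zeta
        x = f_k(x)
        gamma = local gradient at x        # or 0
        r = r + <n, gamma>
        if sweep == 2:
            delta_hat = gamma + (S + r - <v, gamma>) * u
            theta_k = theta_k - eta * P_k^T delta_hat
    if sweep == 1:
        S = <v, grad Loss(x)> - r          # the only feedback
```

## F. Limitations

1. The factor $w$ remains. Theorem 3.4 shows that it is unavoidable in the worst case.
2. The correction waits for one scalar from the output, so update locking is only partly removed. Theorem 3.4 also shows that a rule with no feedback has constant worst-case error.
3. If each layer expands by a constant factor, as in a plain ReLU network with the usual Gaussian initialization, then $D$ is of order $L$. Our bound then has the same order as that of activity perturbation.
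4. Theorem 3.6 concerns random initialization. Unbiasedness, Proposition 3.5 and Theorem 3.2 hold for all weights.
5. Our optimality result concerns the Euclidean error of gradient estimates. It is not a lower bound on training time.
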